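# The Number of Convex Subproblems in Duality Theorems with Reverse Quasiconvex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duality theorems for a reverse quasiconvex constraint use one convex subproblem for every direction. We ask how few subproblems can cover the feasible set of $m$ upper semicontinuous reverse quasiconvex constraints on a closed convex set. We compare the least number $\gamma$ with a lower bound $\kappa$ defined by pairs of boundary points. If no point of the convex set violates more than $p$ constraints, then $\kappa\le\gamma\le\min\{m,p+1\}^m\kappa$ in every dimension. In particular, $\gamma=\kappa$ for one constraint. Polyhedral examples, whose dimension grows with $m$, show that the base $p+1$ is optimal for each fixed $p$. With no restriction on $p$, the optimal factor lies between $m^{(1/2-o(1))m}$ and $m^m$. The lower bounds also apply to surrogate duality.

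*2020 Mathematics Subject Classification.* Primary: 90C26; Secondary: 52A30, 49N15.

*Key words and phrases.* Reverse quasiconvex constraint, Linear characterization, Convexity number, Surrogate duality.

## 1. Introduction

Many nonconvex programming problems have a constraint set of the form

$$A=\{x\in C\mid h_j(x)\ge 0,\ j=1,\dots,m\}, \tag{1.1}$$

where $C\subset\mathbb R^n$ is closed and convex, and each $h_j$ is convex or quasiconvex, see [7, 8, 13]. A basic method is to write $A$ as a union of convex sets and to treat each of them by convex duality. For $m=1$, Suzuki [13] obtains such a linear characterization from the Q-conjugate, and deduces an optimality condition and a surrogate duality theorem. His dual problem contains a subproblem, and assumes a constraint qualification, for every direction in $\mathbb R^n$. It is natural to ask how far this index set can be reduced, and what happens for several constraints.

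The least possible number of subproblems is the convexity number $\gamma$ of $A$, that is, the least number of convex sets with union $A$. It is bounded below by the size $\omega$ of a largest hiding set, a subset of $A$ in which no two points are joined by a segment in $A$. A similar bound is used for mixed-integer convex formulations [11]. Converse inequalities have been studied mainly in the plane. Breen and Kay [1] proved $\gamma\le2\omega$ for closed star-shaped planar sets. Matoušek and Valtr [12] proved $\gamma\le18\omega^3$ for closed planar sets, and showed that $\gamma$ can have order $\omega^2$. In $\mathbb R^4$, there are closed sets with $\omega=2$ and arbitrarily large $\gamma$, see [10] and [4, Section 3]. Chazelle [3] constructed polyhedra in $\mathbb R^3$ which need quadratically many convex pieces. For complements of finitely many convex sets, isolated points and coverings by flats are studied in [9], and subdivisions by hyperplanes in [7].

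In this paper, we show that a linear converse holds in all dimensions for the set (1.1), provided that the functions $h_j$ are upper semicontinuous and quasiconvex. It holds even for a smaller quantity $\kappa\le\omega$. For real-valued convex $h_j$, this is the largest number of feasible points any two of which share an active constraint without sharing a Greenberg-Pierskalla subgradient of it. If no point of $C$ violates more than $p$ constraints, then

$$\kappa\le\omega\le\gamma\le\min\{m,p+1\}^m\,\kappa. \tag{1.2}$$

We then show how little the factor can be improved. For $1\le p\le\sqrt m$ and $m\to\infty$, we construct polyhedral systems of growing dimension with

$$\gamma\ge(1-o(1))(p+1)^m\quad\text{and}\quad\kappa\le m^{p^2}.$$

Hence the base $p+1$ is optimal for each fixed $p$, and the best factor depending only on $m$ is $m^{\Theta(m)}$. For $p=1$, the base $2$ remains optimal when the last $\kappa$ in (1.2) is replaced by $\omega$.

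The paper proceeds as follows. Section 2 fixes notation and recalls earlier results. Section 3 proves (1.2). Section 4 gives the examples, and Section 5 bounds their hiding sets for $p=1$. Section 6 applies the results to surrogate duality.

## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$, and $|X|$ for the cardinality of $X$. Logarithms are natural. The symbols $\operatorname{cl}$, $\operatorname{bd}$, $\operatorname{ri}$ and $\operatorname{cone}$ stand for closure, boundary, relative interior and conical hull, and $S_{\mathbb R^n}$ is the unit sphere. We use the separation theorem in the following form. If a nonempty convex set $K$ misses a nonempty open convex set $D$, then some $v\ne0$ satisfies $\langle v,x\rangle\ge\sup_{y\in D}\langle v,y\rangle$ for all $x\in K$.

A function $h\colon\mathbb R^n\to[-\infty,\infty]$ is quasiconvex if its sublevel sets are convex. If it is also upper semicontinuous (usc), then $\{x\mid h(x)<0\}$ is open and convex. A real-valued quasiconvex function is essentially quasiconvex if all its local minimizers are global. The Greenberg-Pierskalla subdifferential [6] and the Q-conjugate are given by

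$$\partial^{GP}h(x)=\{v\mid \langle v,y\rangle\ge\langle v,x\rangle\text{ implies }h(y)\ge h(x)\},$$

$$h^Q(v,t)=-\inf\{h(y)\mid\langle v,y\rangle\ge t\}.$$

Our starting point is the following case of Suzuki's characterization.

**Theorem 2.1.** [13, Theorem 3.2] *Let $h$ be usc and quasiconvex, let $C$ be closed and convex, and suppose that $A=\{x\in C\mid h(x)\ge0\}$ is nonempty. Then*

$$A=\bigcup_{v\in\mathbb R^n}\{x\in C\mid h^Q(v,\langle v,x\rangle)\le0\}.$$

Let $\mathbb R_+^{(I)}$ be the set of nonnegative, finitely supported vectors indexed by $I$. A consistent system $\{g_i(x)\le0\mid i\in I\}$ of real-valued convex functions satisfies the closed cone constraint qualification for surrogate duality (S-CCCQ) if

$$\bigcup_{\lambda\in\mathbb R_+^{(I)}}\operatorname{cl}\operatorname{cone}\operatorname{epi}\Big(\sum_{i\in I}\lambda_ig_i\Big)^*$$

is closed. Here $\operatorname{epi}$ is the epigraph and $*$ is the Fenchel conjugate.

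**Theorem 2.2.** [14] *Under the S-CCCQ, every usc quasiconvex function $f$ satisfies*

$$\inf\{f(x)\mid \forall\, i\in I,\ g_i(x)\le0\}=\max_{\lambda\in\mathbb R_+^{(I)}}\inf\Big\{f(x)\Bigm|\sum_{i\in I}\lambda_ig_i(x)\le0\Big\}.$$

## 3. Several reverse quasiconvex constraints

From now on, a *system* consists of a closed convex set $C\subset\mathbb R^n$ and usc quasiconvex functions $h_1,\dots,h_m$ for which the set $A$ in (1.1) is nonempty. Put

$$D_j=\{x\mid h_j(x)<0\},\qquad\sigma_j(v)=\sup_{y\in D_j}\langle v,y\rangle.$$

We assume that each $D_j$ is nonempty, since otherwise the constraint can be deleted. Define

$$H_j(v)=\{x\in\mathbb R^n\mid h_j^Q(v,\langle v,x\rangle)\le0\}.$$

The subproblem with index $\mathbf v=(v_1,\dots,v_m)\in(S_{\mathbb R^n})^m$ has the constraint set

$$A_{\mathbf v}=C\cap H_1(v_1)\cap\dots\cap H_m(v_m).$$

We say that $x,y\in A$ *conflict* if there is $j\in[m]$ such that

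$$x,y\in\operatorname{bd}D_j\quad\text{and}\quad\frac{x+y}2\in D_j.$$

A *conflict set* is a subset of $A$ in which any two distinct points conflict. We consider three cardinal numbers:

- $\gamma$ is the least size of a set $V\subset(S_{\mathbb R^n})^m$ with $A=\bigcup_{\mathbf v\in V}A_{\mathbf v}$;
- $\omega$ is the supremum of the sizes of hiding sets;
- $\kappa$ is the supremum of the sizes of conflict sets.

The first lemma shows that these definitions agree with those in Section 1.

**Lemma 3.1.** *Every system has the following properties:*

(i) *for $v\ne0$, $H_j(v)=\{x\mid\langle v,x\rangle\ge\sigma_j(v)\}$, and this set misses $D_j$;*

(ii) *each $A_{\mathbf v}$ is a closed convex subset of $A$, and each convex subset of $A$ lies in some $A_{\mathbf v}$;*

(iii) *if all $h_j$ are real-valued, continuous and essentially quasiconvex, then $x,y\in A$ conflict if and only if, for some $j$,*

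$$h_j(x)=h_j(y)=0\quad\text{and}\quad\partial^{GP}h_j(x)\cap\partial^{GP}h_j(y)=\emptyset.$$

*Proof.* (i) By definition, $x\in H_j(v)$ if and only if $\langle v,y\rangle<\langle v,x\rangle$ for all $y\in D_j$. Since $D_j$ is open, the supremum $\sigma_j(v)$ is not attained. This gives (i).

(ii) The first statement follows from (i). For the second, separate the convex set from each $D_j$.

(iii) By continuity, $h_j$ vanishes on $\operatorname{bd}D_j$. A zero outside $\operatorname{cl}D_j$ would be a local minimizer which is not global. Hence $\operatorname{bd}D_j$ is the zero set of $h_j$. At a zero $x$, we have $v\in\partial^{GP}h_j(x)$ if and only if $v\ne0$ and $x\in H_j(v)$.

Let $x,y\in\operatorname{bd}D_j$ have midpoint $z$. If $x,y\in H_j(v)$, then $z\notin D_j$. Conversely, if $z\notin D_j$, then some $v\neq0$ satisfies

$$\langle v,z\rangle\ge\sigma_j(v)\ge\max\{\langle v,x\rangle,\langle v,y\rangle\}.$$

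This forces $\langle v,x\rangle=\langle v,y\rangle=\sigma_j(v)$, so $x,y\in H_j(v)$. □

Every conflict set is a hiding set, and a convex subset of $A$ contains at most one point of a hiding set. Thus $\kappa\le\omega\le\gamma$.

For the converse we need two lemmas. The first treats constraints which cannot be violated simultaneously.

**Lemma 3.2.** *Let $K$ be convex, let $\emptyset\ne R\subset[m]$, and suppose that $K\cap\bigcap_{j\in R}D_j=\emptyset$. Then $K=\bigcup_{j\in R}K_j$, where each $K_j$ is convex and misses $D_j$.*

*Proof.* We may assume $K\neq\emptyset$. In $(\mathbb R^n)^R$, separate $\{(x,\dots,x)\mid x\in K\}$ from $\prod_{j\in R}D_j$. We obtain vectors $v_j$, not all zero, such that

$$\sum_{j\in R,\ v_j\ne0}\big(\langle v_j,x\rangle-\sigma_j(v_j)\big)\ge0\qquad(x\in K).$$

For each $x\in K$, some summand is nonnegative. Put $K_j=K\cap H_j(v_j)$ if $v_j\ne0$, and $K_j=\emptyset$ otherwise. □

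The second lemma allows us to combine conflict sets which lie on different faces. This is why the final bound is linear in $\kappa$.

**Lemma 3.3.** *Let $K$ be convex, let $\emptyset\ne S\subset[m]$, and put $B_S=K\cap\bigcap_{j\in S}\operatorname{bd}D_j$. Let $\Phi$ and $\Psi$ be distinct maximal convex subsets of $B_S$. If $x\in\operatorname{ri}\Phi$ and $y\in\operatorname{ri}\Psi$, then $(x+y)/2\in D_j$ for some $j\in S$.*

*Proof.* Suppose not. For each $j\in S$, the midpoint then lies in $\operatorname{bd}D_j$. Let $E_j$ be a hyperplane supporting $\operatorname{cl}D_j$ at the midpoint. It contains $x$ and $y$. The convex sets $\Phi$ and $\Psi$ lie on one side of $E_j$ and meet it in relative interior points, so they lie in $E_j$. Hence the convex set

$$K\cap\bigcap_{j\in S}(E_j\cap\operatorname{cl}D_j)\subset B_S$$

contains $\Phi\cup\Psi$. This contradicts maximality. □

Let $F_t$ be the number of ordered partitions of a set with $t$ elements. Then

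$$F_0=1,\qquad F_t=\sum_{s=1}^t\binom tsF_{t-s}\le t^t\quad(t\ge1).$$

**Theorem 3.4.** *Let $1\le p\le m$, and consider a system in which no point of $C$ lies in more than $p$ of the sets $D_j$. Then there is a conflict set $X$ with*

$$\gamma\le F_p\,(p+1)^{m-p}\,|X|.$$

*In particular, $\kappa\le\omega\le\gamma\le\min\{m,p+1\}^m\kappa$.*

*Proof.* Put $c_t=F_t$ for $t\le p$, and $c_t=(p+1)c_{t-1}$ for $t>p$. We prove the following statement by induction on $t$.

> Let $K\subset C$ be convex, not necessarily closed. Let $J\subset[m]$ have $t$ elements, and suppose that $K$ misses $D_j$ for all $j\notin J$. Then there is a conflict set $X\subset A\cap K$ such that $A\cap K$ is a union of at most $c_t|X|$ convex sets.

By Lemma 3.1(ii), the theorem is the case $K=C$, $J=[m]$.

If $A\cap K$ is empty, take $X=\emptyset$. Assume that it is nonempty. If $t=0$, then $A\cap K=K$, and we take a single point for $X$. Let $t\ge1$.

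*Case 1: $K\cap\bigcap_{j\in J}D_j=\emptyset$.* Take $R=J$ if $t\le p$, and let $R$ consist of $p+1$ elements of $J$ if $t>p$. In both cases Lemma 3.2 applies, and $|R|c_{t-1}\le c_t$. Apply the induction hypothesis to $K_j$ and $J\setminus\{j\}$ for each $j\in R$. Let $X$ be the largest of the resulting conflict sets. The resulting covers have at most $|R|c_{t-1}|X|$ members in total, as required.

*Case 2: there is a point $d\in K\cap\bigcap_{j\in J}D_j$.* Then $t\le p$. For each nonempty $S\subset J$, let $\mathcal F_S$ be the family of nonempty maximal convex subsets of $B_S$. By Zorn's lemma, this family covers $B_S$.

For $\Phi\in\mathcal F_S$, the set $\operatorname{ri}\Phi$ misses $D_j$ whenever $j\notin J\setminus S$. The induction hypothesis gives a conflict set $X_{S,\Phi}\subset A\cap\operatorname{ri}\Phi$ and a family $\mathcal P_{S,\Phi}$ of convex sets with union $A\cap\operatorname{ri}\Phi$, such that

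$$|\mathcal P_{S,\Phi}|\le c_{t-|S|}|X_{S,\Phi}|.$$

If $\mathcal P_{S,\Phi}$ is infinite, we add to it all subsets of $A$ of the form $U\cap\operatorname{ri}\Phi$, where $U$ is an open ball with rational center and radius. This does not change its cardinality.

Fix $S$. By Lemma 3.3, the sets $X_{S,\Phi}$ are pairwise disjoint and their union $X_S$ is a conflict set. Let $X$ be the largest of the sets $X_S$, and let $\mathcal P$ be the union of all the families $\mathcal P_{S,\Phi}$. Then

$$|\mathcal P|\le\sum_{\emptyset\ne S\subset J}c_{t-|S|}|X_S|\le c_t|X|.$$

For $P\in\mathcal P$, define

$$\widehat P=K\cap\{d+s(y-d)\mid y\in\operatorname{cl}P,\ s\ge1\}.$$

This set is convex. If $d+s(y-d)\in D_j$ with $j\in J$ and $s\ge1$, then $y\in D_j$, since $d\in D_j$. But $\operatorname{cl}P$ misses the open set $D_j$. Hence $\widehat P\subset A\cap K$.

It remains to show that these sets cover $A\cap K$. Let $x\in A\cap K$, and let $y$ be the first point of the segment from $d$ to $x$ which is outside $\bigcup_{j\in J}D_j$. Then $S=\{j\in J\mid y\in\operatorname{cl}D_j\}$ is nonempty and $y\in B_S$. Choose $\Phi\in\mathcal F_S$ containing $y$. Choose also a rational open ball $U\ni y$ which misses $D_j$ for all $j\in J\setminus S$. Then

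$$U\cap\operatorname{ri}\Phi\subset A\quad\text{and}\quad y\in\operatorname{cl}(U\cap\operatorname{ri}\Phi).$$

The set $U\cap\operatorname{ri}\Phi$ either belongs to $\mathcal P_{S,\Phi}$ or is covered by its finitely many members. Hence $y\in\operatorname{cl}P$ for some $P\in\mathcal P_{S,\Phi}$, and $x\in\widehat P$. □

Taking $p=m$, which is no restriction, we obtain the following consequences.

**Corollary 3.5.** *For every system, the following statements hold:*

(i) *if $m=1$, then $\gamma=\omega=\kappa$;*

(ii) *$\gamma$ is finite if and only if there is no infinite conflict set;*

(iii) *if $\gamma$ is infinite, then there is a conflict set of cardinality $\gamma$.*

Statement (i) gives the exact number of directions needed in Theorem 2.1. When $C=\mathbb R^n$ and $D_1$ is the interior of a polyhedron, it reduces to the familiar fact that one halfspace is needed for each facet.

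## 4. Lower bounds

We now construct systems for which the repeated splitting in Case 1 cannot be avoided.

Let $1\le p\le m-2$. Let $\mathcal R$ be the family of subsets of $[m]$ with $p+1$ elements, and put

$$\mathcal R_j=\{R\in\mathcal R\mid j\in R\},\qquad k=|\mathcal R_j|=\binom{m-1}p.$$

We use one variable $x_{R,j}$ for each $j\in[m]$ and $R\in\mathcal R_j$, so $n=mk$. Consider the system

$$C=\Big\{x\Bigm|\forall\, R\in\mathcal R,\ \sum_{j\in R}x_{R,j}=0\Big\},\qquad h_j(x)=1-\min_{R\in\mathcal R_j}x_{R,j}. \tag{4.1}$$

Here $C$ is a subspace, each $h_j$ is a polyhedral convex function, and $0\in A$. We have

$$D_j=\{x\mid\forall\, R\in\mathcal R_j,\ x_{R,j}>1\}.$$

As in Chazelle's argument [3], we bound $\gamma$ by finding a measure for which every convex subset of $A$ is small. A subproblem may average the $k$ inequalities which define $D_j$. We make such averaging ineffective by giving the variables random, widely separated scales.

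**Theorem 4.1.** *In the system (4.1), no point of $C$ lies in more than $p$ of the sets $\operatorname{cl}D_j$. Moreover,*

$$\kappa\le k^p\quad\text{and}\quad\gamma\ge\Big(1-m\Big(\frac p{p+1}\Big)^k\Big)(p+1)^m.$$

*Proof.* If $R\in\mathcal R$ and $x\in\operatorname{cl}D_j$ for all $j\in R$, then $\sum_{j\in R}x_{R,j}\ge p+1$, so $x\notin C$. This proves the first statement.

Let $X$ be a conflict set. For $x\in X$, the set $S(x)=\{j\mid x\in\operatorname{bd}D_j\}$ has at most $p$ elements. For each $j\in S(x)$, choose $R_j(x)\in\mathcal R_j$ with $x_{R_j(x),j}=1$. Put

$$Z(x)=\Big\{(R_1,\dots,R_m)\in\prod_{j=1}^m\mathcal R_j\Bigm|\forall\, j\in S(x),\ R_j=R_j(x)\Big\}.$$

If $x$ and $y$ conflict through the index $j$, then $R_j(x)\ne R_j(y)$, since their midpoint lies in $D_j$. Thus the sets $Z(x)$ are pairwise disjoint. Each contains at least $k^{m-p}$ of the $k^m$ tuples. Hence $\kappa\le k^p$.

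By Theorem 3.4, $\gamma$ is finite. Fix $V$ with $|V|=\gamma$ and $A=\bigcup_{\mathbf v\in V}A_{\mathbf v}$. By minimality, all these sets $A_{\mathbf v}$ are nonempty.

Let $L>0$. For each $R\in\mathcal R$, choose $\ell_R$ uniformly from $R$ and $u_R$ uniformly from $[0,L]$, all independently. Put $s_R=4ke^{u_R}$, and define a random point $\xi\in C$ by

$$\xi_{R,j}=\begin{cases}-p\,s_R&\text{if }j=\ell_R,\\ s_R&\text{otherwise.}\end{cases}$$

We have $\xi\in D_j$ exactly when $\ell_R\ne j$ for all $R\in\mathcal R_j$. Therefore

$$\mathbb P(\xi\in A)\ge1-m\Big(\frac p{p+1}\Big)^k. \tag{4.2}$$

Fix $\mathbf v\in V$. Since $A_{\mathbf v}\ne\emptyset$, each $\sigma_j(v_j)$ is finite. Hence $-v_j$ is nonnegative and is supported on the coordinates $(R,j)$ with $R\in\mathcal R_j$. After rescaling, Lemma 3.1(i) gives

$$H_j(v_j)=\Big\{x\Bigm|\sum_{R\in\mathcal R_j}\lambda_{R,j}x_{R,j}\le1\Big\},\qquad\lambda_{R,j}\ge0,\quad\sum_{R\in\mathcal R_j}\lambda_{R,j}=1.$$

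Let $G$ be the event that, for every $j$, any two nonzero terms of the list $(\lambda_{R,j}s_R)_{R\in\mathcal R_j}$ differ by a factor of at least $2pk$. This event depends only on the scales $s_R$. The logarithms of two such terms are independent and uniform on intervals of length $L$. So a given pair fails with probability at most $2\log(2pk)/L$, and

$$\mathbb P(G\text{ fails})\le\frac{mk^2\log(2pk)}L.$$

Fix scales for which $G$ holds. For each $j$, let $R_j\in\mathcal R_j$ maximize $\lambda_{R,j}s_R$, and let $M_j$ be the maximum. Some $\lambda_{R,j}$ is at least $1/k$, so $M_j\ge4$. If $\ell_{R_j}\ne j$, then

$$\sum_{R\in\mathcal R_j}\lambda_{R,j}\xi_{R,j}\ge M_j-(k-1)\,p\,\frac{M_j}{2pk}\ge\frac{M_j}2>1.$$

Thus $\xi\in A_{\mathbf v}$ requires $\ell_{R_j}=j$ for every $j\in[m]$. This is impossible if two of the sets $R_j$ coincide. Otherwise it has conditional probability $(p+1)^{-m}$. Summing over $V$, we obtain

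$$\mathbb P(\xi\in A)\le\gamma\Big((p+1)^{-m}+\frac{mk^2\log(2pk)}L\Big).$$

Combine this with (4.2), and let $L\to\infty$. □

Let $\rho(m,p)$ be the supremum of $\gamma/\kappa$ over all dimensions and all systems with $m$ constraints such that $\kappa$ is finite and no point of $C$ violates more than $p$ constraints.

**Corollary 4.2.** *As $m\to\infty$, the following estimates hold:*

(i) *uniformly for $1\le p\le\sqrt m$,*

$$(1-o(1))\,m^{-p^2}(p+1)^m\le\rho(m,p)\le(p+1)^m;$$

(ii) *if $1\le p=o(\sqrt m)$, then $\rho(m,p)=(p+1)^{(1-o(1))m}$;*

(iii) *$m^{(1/2-o(1))m}\le\rho(m,m)\le m^m$.*

*Proof.* The upper bounds follow from Theorem 3.4. In Theorem 4.1 we have $m-1\le k\le m^p$. For $p\le\sqrt m$,

$$m\Big(\frac p{p+1}\Big)^k\le m\exp\Big(-\frac{m-1}{\sqrt m+1}\Big)=me^{1-\sqrt m}.$$

This proves (i).

If $p=o(\sqrt m)$, then $p^2\log m=o(m\log(p+1))$, as one sees by treating $p\le m^{1/4}$ and $p>m^{1/4}$ separately. This proves (ii).

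For (iii), use $\rho(m,m)\ge\rho(m,p)$ and apply (ii) with $p=\lfloor\sqrt{m/\log m}\rfloor$. □

*Remark 4.3.* Theorem 4.1 limits decompositions of the constraint set. It is not a lower bound for all algorithms. Indeed, let a real-valued strictly convex function $f$ attain its minimum on $A$ at $x$, and choose $S(x)$ and $R_j(x)$ as in the proof. Near $x$, the polyhedron

$$\{y\in C\mid\forall\, j\in S(x),\ y_{R_j(x),j}\le1\}$$

lies in $A$, so $x$ is the unique minimizer of $f$ on this polyhedron. There are at most $(mk+1)^p$ such polyhedra. For fixed $p$, linearizing only the active constraints therefore gives polynomially many candidates, although every cover of $A$ has exponentially many members.

## 5. Hiding sets

Since $\omega\ge\kappa$, one might hope for a much smaller factor when $\gamma$ is compared with $\omega$. We show that, for $p=1$, the exponential base does not improve.

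Suppose that the two-element subsets of a finite set are colored. A subset is *$j$-free* if it contains no pair of color $j$. The next lemma adapts the dense-pair argument of Conlon, Fox, Lee and Sudakov [5, Theorem 1.6].

**Lemma 5.1.** *Let the pairs of a finite set $Y$ use exactly $t\ge100$ colors. Suppose that, for any two distinct colors $j$ and $l$, $Y$ is the union of a $j$-free set and an $l$-free set. Then some $Y'\subset Y$ uses at most $3t/4$ colors and satisfies*

$$|Y'|\ge|Y|\exp(-7\sqrt t\log^2t).$$

*Proof.* Put $\varepsilon=t^{-1/2}\le1/10$ and $\alpha=\varepsilon/(10\log(1/\varepsilon))\le\varepsilon/10$. Let $j$ be a most frequent color. For $U,W\subset Y$, let $e(U,W)$ count the ordered pairs in $U\times W$ of color $j$. Then $e(Y,Y)\ge|Y|^2/(2t)$.

Choose nonempty sets $U,W\subset Y$ which maximize $e(U,W)/(|U||W|)^{1-\alpha}$. Comparison with $(Y,Y)$ gives $(|U||W|)^\alpha\ge|Y|^{2\alpha}/(2t)$. Hence

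$$\min\{|U|,|W|\}\ge(2t)^{-1/\alpha}|Y|. \tag{5.1}$$

Let $I$ be $j$-free, and put $a=|I\cap U|/|U|$ and $b=|I\cap W|/|W|$. We claim that $\min\{a,b\}<\varepsilon$. Otherwise, by symmetry, we may assume $\varepsilon\le a\le b$. We have

$$e(U,W)=e(U\setminus I,W)+e(U\cap I,W\setminus I).$$

By maximality,

$$1\le(1-a)^{1-\alpha}+\big(a(1-b)\big)^{1-\alpha}\le(1-a)^{1-\alpha}(1+a^{1-\alpha}).$$

In particular, $a<1$. Taking logarithms, we obtain

$$(1-\alpha)\Big(a+\frac{a^2}2\Big)\le a^{1-\alpha}\le a\,\varepsilon^{-\alpha}=a\exp(\varepsilon/10).$$

Thus $(1-\varepsilon/10)(1+\varepsilon/2)\le\exp(\varepsilon/10)$. But the left side exceeds $1+0.3\varepsilon$, and the right side is less than $1+0.2\varepsilon$. This proves the claim.

By the claim and the hypothesis, for each color $l\ne j$ there is an $l$-free set $I_l$ which omits less than an $\varepsilon$-fraction of $U$ or less than an $\varepsilon$-fraction of $W$. We may assume that the first alternative holds for a set $\Lambda$ of at least $(t-1)/2$ colors.

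For $x\in U$, put $\Lambda(x)=\{l\in\Lambda\mid x\notin I_l\}$. The average of $|\Lambda(x)|$ is at most $\varepsilon t=\sqrt t$. Hence $|\Lambda(x)|\le2\sqrt t$ for at least half of the points of $U$. The set $\Lambda$ has at most $t^{2\sqrt t}$ subsets of size at most $2\sqrt t$. So one of these subsets equals $\Lambda(x)$ for all $x$ in a set $Y'\subset U$ with

$$|Y'|\ge\frac{|U|}{2t^{2\sqrt t}}.$$

The set $Y'$ is $l$-free for at least $(t-1)/2-2\sqrt t\ge t/4$ colors $l$. The required size follows from (5.1) and $1/\alpha=5\sqrt t\log t$. □

**Theorem 5.2.** *Every system in which the sets $C\cap D_j$ are pairwise disjoint satisfies $\gamma\le2^{m-1}\omega$. For $p=1$ and $m\ge3$, the system (4.1) has this disjointness property and satisfies*

$$\gamma\ge2^m-2m,\qquad\omega\le\exp\big(O(\sqrt m\log^2m)\big).$$

*Proof.* By Theorems 3.4 and 4.1, only the last estimate remains. Write $x_{jl}=x_{\{j,l\},j}$, so that $x_{jl}=-x_{lj}$ on $C$.

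Let $X$ be a nonempty hiding set. It is finite, since $\gamma$ is finite. Give each pair in $X$ a color $j$ such that the segment between the two points meets $D_j$. For $l\ne j$, the set

$$X_{jl}=\{x\in X\mid x_{jl}\le1\}$$

is $j$-free, and $X=X_{jl}\cup X_{lj}$. Hence Lemma 5.1 applies to every subset of $X$ which uses at least $100$ colors. Applying it repeatedly, we reach a subset $Y$ which uses fewer than $100$ colors and satisfies

$$\log|X|\le\log|Y|+7\log^2m\sum_{i\ge0}\sqrt{(3/4)^i\,m}.$$

Since $Y\subset A$, for each $x\in Y$ and each color $j$ used by $Y$ we can choose $l_j(x)$ with $x\in X_{j,l_j(x)}$. If the pair $\{x,y\}$ has color $j$, then $l_j(x)\ne l_j(y)$. Hence $|Y|\le m^{100}$, and the estimate follows. □

*Remark 5.3.* For $p=1$, a point of $C$ is a weighted tournament, and $D_j$ says that player $j$ beats every opponent by more than $1$. The Boolean analogue of this disjoint union is the sink function of [2].

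*Remark 5.4.* Two gaps remain. We do not determine the constant between $1/2$ and $1$ in the exponent of Corollary 4.2(iii). Also, when $p$ is unrestricted, we place the best factor between $\gamma$ and $\omega$ only between $2^{m-o(m)}$ and $m^m$. The superexponential lower bound is proved for $\kappa$ only.

## 6. Surrogate duality

Finally, we apply the bounds to duality formulas of the type in [13, Theorems 3.3 and 5.1]. Consider a system with

$$C=\{x\mid\forall\, i\in I,\ g_i(x)\le0\},$$

where each $g_i$ is real-valued and convex. Call $\mathbf v\in(S_{\mathbb R^n})^m$ *admissible* if all $\sigma_j(v_j)$ are finite. For admissible $\mathbf v$, the surrogate dual value of the subproblem is

$$d_{\mathbf v}(f)=\sup_{(\mu,\lambda)\in\mathbb R_+^m\times\mathbb R_+^{(I)}}\inf\Big\{f(x)\Bigm|\sum_{j=1}^m\mu_j\big(\sigma_j(v_j)-\langle v_j,x\rangle\big)+\sum_{i\in I}\lambda_ig_i(x)\le0\Big\}.$$

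For a nonempty finite set $V$ of admissible indices, chosen independently of $f$, consider the formulas

$$\inf_{x\in A}f(x)=\min_{\mathbf v\in V}\inf_{x\in A_{\mathbf v}}f(x), \tag{6.1}$$

$$\inf_{x\in A}f(x)=\min_{\mathbf v\in V}d_{\mathbf v}(f). \tag{6.2}$$

**Theorem 6.1.** *Let $1\le p\le m$, and suppose that no point of $C$ violates more than $p$ reverse constraints.*

(i) *If one of (6.1) and (6.2) holds for all functions $f=\|\cdot-a\|$ with $a\in A$, then $|V|\ge\gamma$.*

(ii) *If $\kappa$ is finite, then there is a set $V$ with*

$$|V|=\gamma\le\min\{m,p+1\}^m\kappa$$

*such that (6.1) holds for every $f$. Suppose in addition that, for each $\mathbf v\in V$, the inequalities $g_i(x)\le0$ $(i\in I)$ and $\sigma_j(v_j)-\langle v_j,x\rangle\le0$ $(j\in[m])$ together satisfy the S-CCCQ. Then (6.2) holds for every usc quasiconvex $f$, and the suprema are attained.*

*Proof.* (i) Let $a\in A$ and $f=\|\cdot-a\|$. Both $\inf_{A_{\mathbf v}}f$ and $d_{\mathbf v}(f)$ are at least the distance from $a$ to $H_j(v_j)$, for every $j$. For $d_{\mathbf v}(f)$, this follows by taking $\lambda=0$ and the $j$th unit vector for $\mu$. Since $\inf_Af=0$, some $\mathbf v\in V$ makes all these distances zero. The halfspaces are closed, so $a\in A_{\mathbf v}$. Thus the sets $A_{\mathbf v}$, $\mathbf v\in V$, cover $A$.

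(ii) By Theorem 3.4, $\gamma$ is finite and satisfies the stated bound. Let $V$ index a cover of least size. Its members $A_{\mathbf v}$ are nonempty, so their indices are admissible. Formula (6.1) holds because these sets cover $A$. Under the additional assumption, Theorem 2.2 gives $\inf_{A_{\mathbf v}}f=d_{\mathbf v}(f)$, with attainment, for each $\mathbf v\in V$. □

*Remark 6.2.* For one constraint with finite $\kappa$, the dual problems of [13] can be restricted to $\kappa$ directions and to no fewer, and the constraint qualification is needed only in those directions. For the system (4.1) with $p\le\sqrt m$, either formula needs at least $(1-o(1))(p+1)^m$ subproblems as $m\to\infty$, even if the objective functions are only Euclidean distances.
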